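# Output-Sensitive Computation of Maximal Admissible Robust Positive Invariant Sets for Quadratically Stable Linear Systems with Parametric and Additive Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the maximal admissible robust positive invariant (MARPI) set can be computed exactly in time polynomial in the input length and in its own number of facets. The system is quadratically stable with a given Lyapunov matrix, the uncertainties and constraints are rational polytopes, and the minimal RPI set lies in the interior of the constraint set. The standard set iteration does not achieve this, even with five states and no disturbance. We give two algorithms that do. The first works in any dimension when some strictly admissible RPI polytope or Lyapunov ellipsoid is known, which is automatic without disturbance, and it never accepts a redundant halfspace. The second needs no such set and is polynomial for each fixed state dimension. Dropping both restrictions would give a polynomial-time test for rotations of the integer lattice, a problem presumed hard in cryptography.

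## I. Introduction

A robust positive invariant (RPI) set inside the constraints certifies that an uncertain system stays safe for all time. The largest such set, the MARPI set, serves as the terminal set in robust model predictive control and as the operating region of reference governors [2].

Its exact computation goes back to Gilbert and Tan [3] for known dynamics. Additive disturbances are treated in [4] and polytopic parametric uncertainty in [5]. Dey and Bhasin [1] handle both together, with an existence condition based on the minimal RPI set and an algorithm that discards redundant halfspaces by linear programming. Wang and Axehill [6] extend the theory to general linear difference inclusions and compare the costs of three implementations of the same set iteration. Hardness results are known for control invariance [7], but there even checking a candidate polytope is hard. In our setting it takes only linear programs (LPs).

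These methods intersect backward reachable sets in order of increasing horizon. With $L$ uncertainty vertices, horizon $k$ brings $L^k$ halfspaces per constraint. The case for pruning is that the final set often has few facets; it has ten in the example of [1]. However, a halfspace that is irredundant when generated may become redundant much later. A small final set therefore does not guarantee a short computation.

In this paper, we study when it does. An algorithm is *output-polynomial* if its running time is polynomial in the input length and the number of facets of the MARPI set. Under quadratic stability and the strict form of the existence condition of [1] (Assumptions 1 and 2), we obtain the following.

| Setting | State dimension | Output-polynomial algorithm |
|---|---|---|
| Additive uncertainty only | arbitrary | the classical one [4] (Remark 1) |
| Parametric uncertainty only | arbitrary | Corollary 1 |
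| Both, with a strictly admissible RPI polytope or Lyapunov ellipsoid given | arbitrary | Theorem 1 |
| Both | fixed | Theorem 3 |
| Both | arbitrary | none, unless rotations of $\mathbb Z^k$ can be recognized in polynomial time (Theorem 4) |

The running-time bounds involve neither the contraction rate nor the margin in the existence condition. Section VII gives five-state systems whose MARPI set has $O(k)$ facets while the iteration of [1], [6] passes through a set with at least $2^k$ facets. To our knowledge, no output-polynomial algorithm was previously available under parametric uncertainty.

Several ingredients come from elsewhere. The first algorithm orders halfspaces as Dijkstra's algorithm [9] orders nodes. It shares its aim with Clarkson's redundancy removal [10], which needs the full list of halfspaces as input. The second algorithm uses list trimming [11], grid coresets [12] and maximum-volume bases [13], and alternates between states and constraints to turn these approximations into an exact test. Del Pia [14] derives lattice hardness in integer programming from cutting planes that exist but are hard to find. Our reduction has a similar source of hardness, but must also make the dynamics generate the hidden inequalities.

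*Notations and Definitions:* We write $\mathbb I_p^q=\{p,\dots,q\}$ and $\|x\|_P=(x^\intercal Px)^{1/2}$. The symbols $\oplus$, $\operatorname{conv}$ and $\operatorname{int}$ denote Minkowski sum, convex hull and interior, and $e_i$ is the $i$th unit vector. The support function of $\mathbf P$ is $h_{\mathbf P}(a)=\sup_{x\in\mathbf P}a^\intercal x$. Polytopes are bounded. Running times count bit operations.

## II. Problem Formulation

As in [1], a fixed feedback $u_t=Kx_t$ is applied to $x_{t+1}=A_tx_t+B_tu_t+d_t$. This gives

$$x_{t+1}=\phi_tx_t+d_t,\qquad \phi_t\in\Phi\triangleq\operatorname{conv}\{\phi^{[1]},\dots,\phi^{[L]}\},\qquad d_t\in\mathbf D. \tag{1}$$

The state and input constraints form the polytope $\mathbf S_0=\{x\in\mathbb R^n\mid F_0x\le f_0\}$, where $F_0$ has $n_0$ nonzero rows. The polytope $\mathbf D$ is given by halfspaces and contains the origin. All data are rational, with total bit length $\sigma$.

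Let $\operatorname{Pre}(\mathbf X)\triangleq\{x\mid \phi x+d\in\mathbf X\ \ \forall(\phi,d)\in\Phi\times\mathbf D\}$. A set is RPI if $\mathbf X\subseteq\operatorname{Pre}(\mathbf X)$. It is admissible if it lies in $\mathbf S_0$, and strictly admissible if it lies in $\operatorname{int}\mathbf S_0$. The MARPI set $\mathbf S$ is the largest admissible RPI set, and it satisfies $\mathbf S=\mathbf S_0\cap\operatorname{Pre}(\mathbf S)$. The standard iteration is

$$\hat{\mathbf S}_{(0)}=\mathbf S_0,\qquad \hat{\mathbf S}_{(k+1)}=\mathbf S_0\cap\operatorname{Pre}(\hat{\mathbf S}_{(k)}). \tag{2}$$

Let $\mathbf D_\infty^{\rm co}$ be the closed convex hull of the states reachable from the origin, that is, the hull of the minimal RPI set [8].

**Assumption 1.** The input includes $P\succ0$ with $\phi^{[i]\intercal}P\phi^{[i]}\prec P$ for all $i\in\mathbb I_1^L$.

**Assumption 2.** $\mathbf D_\infty^{\rm co}\subset\operatorname{int}\mathbf S_0$.

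Assumption 2 is $f_{\min}>0$ in the notation of [1], the case in which the horizon bound of that paper is finite. By Assumption 1, there is $\lambda\in(0,1)$ with $\|\phi x\|_P\le\lambda\|x\|_P$ for all $\phi\in\Phi$.

Call a non-empty, compact, convex, strictly admissible RPI set $\mathbf R$ a *seed*. The set $\mathbf D_\infty^{\rm co}$ is a seed, although not an explicitly known one. Every seed contains the origin, which is the limit of undisturbed trajectories. The convex function $V(x)\triangleq\min_{y\in\mathbf R}\|x-y\|_P$ satisfies

$$V(\phi x+d)\le\lambda V(x)\qquad\forall(\phi,d)\in\Phi\times\mathbf D, \tag{3}$$

because $\phi y+d\in\mathbf R$ whenever $y\in\mathbf R$. A small sublevel set of $V$ is thus admissible and RPI, and all trajectories from $\mathbf S_0$ enter it within a bounded time. Hence $\mathbf S$ is a polytope and $0\in\mathbf R\subset\operatorname{int}\mathbf S$.

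Let $M$ be the number of facets of $\mathbf S$. The *objective* is to list them in time polynomial in $\sigma$ and $M$, without knowing $M$ in advance.

## III. Reformulation of the Objective

A *row* $r=(a,b)$ is the affine function $r(x)=b-a^\intercal x$, standing for the halfspace $r\ge0$. The rows of $\mathbf S_0$ are the *roots*. The *children* of $r$ are

$$r^{[i]}(x)\triangleq\min_{d\in\mathbf D}r(\phi^{[i]}x+d),\quad\text{that is,}\quad r^{[i]}=\big(\phi^{[i]\intercal}a,\ b-h_{\mathbf D}(a)\big),\qquad i\in\mathbb I_1^L.$$

For a list of rows $\mathcal R$, let $[\mathcal R]$ be the intersection of its halfspaces. Let $\mathcal R^+$ consist of the roots and all children of members of $\mathcal R$. By linearity in $\phi$,

$$[\mathcal R^+]=\mathbf S_0\cap\operatorname{Pre}([\mathcal R]). \tag{4}$$

Call $\mathcal R$ a *derivation* if each member is a root or a child of an earlier member. Since $h_{\mathbf D}$ is attained at vertices of $\mathbf D$, the rows of a derivation have bit length polynomial in $\sigma$ and the length of the list.

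**Lemma 1.** *(a) Every derivation satisfies $\mathbf S\subseteq[\mathcal R^+]\subseteq[\mathcal R]$. Moreover, $[\mathcal R]=\mathbf S$ iff $[\mathcal R]\subseteq[\mathcal R^+]$.*

*(b) Under Assumptions 1 and 2, some derivation consists of exactly one row for each facet of $\mathbf S$. In particular, $\mathbf S=\hat{\mathbf S}_{(M-1)}$.*

*Proof:* See subsection A of the Appendix.

The objective is therefore to find a short derivation inside an exponentially large tree of rows.

**Remark 1.** For $L=1$, the set $\hat{\mathbf S}_{(k)}$ has at most $n_0(k+1)$ rows. Lemma 1(b) then shows that the method of [4] is output-polynomial.

## IV. Construction of the MARPI Set from a Seed

The following algorithm performs one predecessor step, but keeps only the new facet that is nearest to the seed.

> **Algorithm 1: Computing $\mathbf S$ from a seed**
>
> 1. Start with the empty list $\mathcal R$.
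> 2. Find the facets of $[\mathcal R^+]$ by removing redundant rows. Call a facet *new* if no row of $\mathcal R$ defines it.
> 3. If no facet is new, return $\mathcal R$.
> 4. Minimize $V$ over each new facet. Append to $\mathcal R$ the row of a facet with the least minimum, and go to Step 2.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathbf R$ be a seed. Every row appended by Algorithm 1 defines a facet of $\mathbf S$, and the algorithm returns $\mathbf S$ after appending exactly $M$ rows.*

*Suppose further that $\mathbf R$ is a rational polytope, given by halfspaces or by vertices, or an ellipsoid $\{\|x\|_P\le c\}$. Then the algorithm solves $O(M(n_0+LM))$ linear and convex quadratic programs. Its running time is polynomial in $\sigma$, $M$ and the bit length of $\mathbf R$.*

*Proof:* The list $\mathcal R$ is always a derivation. Assume inductively that its rows define facets of $\mathbf S$, so that they are positive at the origin. Put $\mathbf X=[\mathcal R]$ and $\mathbf Y=[\mathcal R^+]$, and let $\rho$ be the least minimum in Step 4. Since $\mathbf R\subset\operatorname{int}\mathbf S\subseteq\operatorname{int}\mathbf Y$, we have $\rho>0$. We first show that

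$$\mathbf X\cap\{V<\rho\}\subseteq\mathbf Y. \tag{5}$$

Suppose that $x\in\mathbf X\setminus\mathbf Y$ and $V(x)<\rho$. The segment from $0$ to $x$ meets the boundary of $\mathbf Y$ at a point $y=\theta x$ with $0<\theta<1$. Each row of $\mathcal R$ is positive at $0$ and nonnegative at $x$, hence positive at $y$. So $y$ lies on a new facet. But $V(y)\le\theta V(x)<\rho$, which contradicts the choice of $\rho$.

Now let

$$\mathbf W\triangleq\mathbf Y\cap\{V<\rho/\lambda\}.$$

By (3) and (4), every successor of a point of $\mathbf W$ lies in $\mathbf X\cap\{V<\rho\}$. By (5), it then lies in $\mathbf W$. Thus $\mathbf W$ is admissible and RPI, and $\mathbf W\subseteq\mathbf S\subseteq\mathbf Y$.

It follows that $\mathbf S$ and $\mathbf Y$ coincide within the open set $\{V<\rho/\lambda\}$. This open set meets the selected facet of $\mathbf Y$, since $\rho<\rho/\lambda$. Hence $\mathbf S$ contains an $(n-1)$-dimensional piece of that facet, and the appended row defines a facet of $\mathbf S$.

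No facet is appended twice, so the algorithm stops. At that point every facet of $\mathbf Y$ is defined by a row of $\mathcal R$. This gives $\mathbf X\subseteq\mathbf Y$, and $\mathbf X=\mathbf S$ by Lemma 1(a).

Each of the $M+1$ passes handles at most $n_0+LM$ rows of polynomial bit length. Support functions and redundancy tests are LPs. Step 4 minimizes $\|x-y\|_P^2$ over $x$ in the facet and $y\in\mathbf R$ when $\mathbf R$ is a polytope, and minimizes $\|x\|_P^2$ over the facet when $\mathbf R$ is the ellipsoid. Rational convex quadratic programs are exactly solvable in polynomial time [15]. ∎

**Corollary 1.** *Under Assumptions 1 and 2, if $\mathbf D=\{0\}$, then $\mathbf S$ is computable in output-polynomial time in arbitrary dimension.*

*Proof:* The set $\{0\}$ is a seed. ∎

**Remark 2.** The proof shows that all new facets at distance less than $\rho/\lambda$ may be appended in the same pass. It also shows that interrupting the algorithm leaves the admissible RPI set $\mathbf W$. A strictly admissible RPI outer approximation of $\mathbf D_\infty^{\rm co}$, as in [8], can serve as the seed. The cost of finding the seed is not counted in Theorem 1.

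## V. Computation without a Seed in Fixed Dimension

In this section $n$ is fixed and Assumptions 1 and 2 hold. The main step is an exact test of whether a rational point $x_0$ belongs to $\mathbf S$, given a guess $N\ge1$ for $M$.

Let $\mathcal G$ consist of the identity and the maps $x\mapsto\phi^{[i]}x+d$, where $d$ is a vertex of $\mathbf D$. Since $n$ is fixed, $\mathcal G$ can be listed in polynomial time. For $t\in\mathbb I_0^N$, define the finite sets of states and rows

$$X_t\triangleq\{g_t\circ\dots\circ g_1(x_0)\mid g_j\in\mathcal G\},\qquad Q_t\triangleq\{r\circ g_N\circ\dots\circ g_{t+1}\mid r\text{ a root},\ g_j\in\mathcal G\}.$$

The number $\mu\triangleq\min\{q(x)\mid q\in Q_t,\ x\in X_t\}$ does not depend on $t$, and $\mu\ge0$ iff $x_0\in\hat{\mathbf S}_{(N)}$. For $N\ge M$, Lemma 1(b) makes this equivalent to $x_0\in\mathbf S$.

Consider the numbers $q(x)$, $r(x)$ and $q(v)$, where $q\in Q_t$, $x\in X_t$, $r$ belongs to a derivation $\mathcal R$ of length at most $N$, and $v$ is a vertex of $[\mathcal R]$. They all have polynomial bit length. We can therefore fix in advance a polynomially bounded integer $E$ such that each of them is zero or has modulus in $[2^{-E},2^E]$.

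Let $\delta>0$ satisfy $\mu\ge-\delta/2$. States $x,x'\in X_t$ are *$c$-close* if

$$\frac1c\le\frac{q(x)+\delta}{q(x')+\delta}\le c\qquad\forall q\in Q_t.$$

Likewise, rows $q,q'\in Q_t$ are $c$-close if $(q(x)+\delta)/(q'(x)+\delta)\in[1/c,c]$ for all $x\in X_t$. A *$(\delta,c)$-net* of $X_t$ or $Q_t$ is a subset containing a $c$-close element for every member of the set.

The next lemma is where the unknown set $\mathbf S$ limits the work.

**Lemma 2.** *Suppose that $N\ge M$ and $x_0\in\mathbf S$. A subset of $X_t$ or $Q_t$ in which no two members are $2$-close has at most $C\triangleq(5N^n(E+1))^{n+1}$ members.*

*Proof:* See subsection B of the Appendix.

Closeness cannot be tested directly, since $X_t$ and $Q_t$ may be exponentially large. However, a coarse net on one side is enough to thin the other side finely.

**Lemma 3.** *Suppose that $\mu\ge-\delta/2$. Given a $(\delta,4)$-net of $Q_t$ and a list $Y\subseteq X_t$, a polynomial-time procedure* Thin *does one of the following:*

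- *It reports an overflow, having found more than $C$ members of $Y$ no two of which are $2$-close.*
- *It returns at most $C(512(n+1)N+1)^{n+1}$ members of $Y$ such that every member of $Y$ is $(1+\frac1{4N})$-close to one of them.*

*The same holds with states and rows exchanged.*

*Proof:* See subsection C of the Appendix.

> **Algorithm 2: Testing whether $x_0\in\mathbf S$**
>
> 1. Set $\delta=2^{E+1}$. Take one element of each $X_t$ and each $Q_t$ as its current net.
> 2. Set $X_0'=\{x_0\}$, and let $Q_N'$ be the roots. Using the current nets, compute
>    $X'_{t+1}=\text{Thin}\{g(x)\mid g\in\mathcal G,\ x\in X_t'\}$ for $t=0,\dots,N-1$, and
>    $Q'_{t}=\text{Thin}\{q\circ g\mid g\in\mathcal G,\ q\in Q_{t+1}'\}$ for $t=N-1,\dots,0$.
> 3. Reject if an overflow occurs or if $q(x_0)<0$ for some $q\in Q_0'$.
> 4. Accept if $\delta<2^{-E}$. Otherwise make the sets $X_t',Q_t'$ the current nets, halve $\delta$, and go to Step 2.

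**Theorem 2.** *Let $n$ be fixed and let Assumptions 1 and 2 hold. Algorithm 2 runs in time polynomial in $\sigma$, $N$ and the bit length of $x_0$. If $N\ge M$, it accepts iff $x_0\in\mathbf S$.*

*Proof:* We show by induction that whenever Step 2 begins, $\mu\ge-\delta/2$ and the current nets are $(\delta,4)$-nets. This holds initially, because all values $q(x)+\delta$ lie in $[2^E,3\cdot2^E]$.

If $x,x'\in X_t$ are $c$-close, so are $g(x),g(x')\in X_{t+1}$, since $q\circ g\in Q_t$ for every $q\in Q_{t+1}$. The same reasoning applies to rows. Each thinning multiplies the closeness factor by at most $1+\frac1{4N}$, and $(1+\frac1{4N})^N<\frac43$. Unless an overflow occurs, all the sets $X_t',Q_t'$ are therefore $(\delta,\frac43)$-nets.

If Step 3 does not reject, the net property of $Q_0'$ gives $\mu+\delta\ge\frac34\delta$, that is, $\mu\ge-\delta/4$. For every $s\ge-\delta/4$,

$$1\le\frac{s+\delta}{s+\delta/2}\le3.$$

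Hence a $(\delta,\frac43)$-net is a $(\delta/2,4)$-net, which completes the induction.

On acceptance, $\mu\ge-\delta/4>-2^{-E}$, so $\mu\ge0$ by the choice of $E$. For $N\ge M$, this means $x_0\in\mathbf S$. Conversely, if $N\ge M$ and $x_0\in\mathbf S$, then no value $q(x_0)$ is negative and Lemma 2 excludes an overflow. So the algorithm accepts.

There are at most $2E+3$ rounds. The size bound in Lemma 3 does not depend on the previous nets, so the lists do not grow from round to round. All stored elements belong to some $X_t$ or $Q_t$ and have polynomial bit length. ∎

We use the following consequence of the ellipsoid method [16, Sections 4.3 and 6.3]. Suppose a rational polytope is given by a membership oracle, an interior point, and a bound on the bit length of its facet inequalities. Then a linear function can be maximized over it exactly in oracle-polynomial time.

**Theorem 3.** *For each fixed $n$, under Assumptions 1 and 2, the facets of $\mathbf S$ can be computed in time polynomial in $\sigma$ and $M$. The degree of the polynomial depends on $n$.*

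*Proof:* First suppose that $N\ge M$. The origin is interior to $\mathbf S$, and Lemma 1(b) bounds the bit length of the facets. By Theorem 2 and the result just quoted, we can optimize linear functions over $\mathbf S$.

This lets us decide whether a row $r$ that is nonnegative on $\mathbf S$ defines a facet. First check that $\min_{\mathbf S}r=0$. For a sufficiently large $\Gamma$ of polynomial bit length, maximizing $c^\intercal x-\Gamma r(x)$ over $\mathbf S$ maximizes $c^\intercal x$ over the face $r=0$. Choose $c\ne0$ orthogonal to the differences of the points found so far on this face and to the directions already found to be constant on it. Optimizing $\pm c^\intercal x$ yields either a new affinely independent point or a new constant direction. After $n$ steps the dimension of the face is known.

Starting from the empty list, repeatedly append a row of $\mathcal R^+$ that defines a facet not yet listed. Such a row exists while any facet is missing: take the first missing facet in the derivation of Lemma 1(b). All facets are thus found in time polynomial in $\sigma$ and $N$.

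Run this procedure for $N=1,2,4,\dots$, stopping each run at its time bound. Keep a result only if LPs confirm that $[\mathcal R]\subseteq[\mathcal R^+]$, and then remove any redundant rows. The list is a derivation even when the guess $N$ is too small, so a confirmed result is correct by Lemma 1(a). Some run with $N<2M$ succeeds. ∎

## VI. Hardness without a Seed in Arbitrary Dimension

*Recognizing rotations of $\mathbb Z^k$* is the following problem: given a positive definite $G\in\mathbb Z^{k\times k}$, with $k$ part of the input, decide whether $G=U^\intercal U$ for a unimodular integer matrix $U$. The known algorithms take time exponential in $k$, and cryptographic schemes rest on the presumed hardness of this problem and its variants [17], [18].

We encode the problem by polynomials in bits $y_1,\dots,y_m$. For $\pi\in\{0,1\}^t$, let $p|_\pi$ denote $p$ with its first $t$ variables set to $\pi$.

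**Lemma 4.** *From $G$ one can compute in polynomial time an affine map $z:\{0,1\}^m\to\mathbb Z^k$, a polynomial $p:\{0,1\}^m\to\mathbb Z_{\ge0}$, and polynomials $s_{t,j}(\xi;y_{t+1},\dots,y_m)$, where $t\in\mathbb I_0^m$ and $\xi\in\{0,1\}^m$. These polynomials are multilinear, have integer coefficients, and have degree at most five in each of $\xi$ and $y$.*

*Let $Z$ be the zero set of $p$. Call $\pi$* good *if it is a prefix of a point of $Z$, and* bad *otherwise. Let $\mathcal C_t$ be the convex cone generated by the functions $s_{t,j}(\xi;\cdot)$ with $\xi\in Z$. If $G=U^\intercal U$ with $U$ unimodular, then $z$ maps $Z$ bijectively onto $\{0,\pm U^{-1}e_1,\dots,\pm U^{-1}e_k\}$, and:*

1. *every function in $\mathcal C_t$ is nonnegative;*
2. *for $t<m$, fixing $y_{t+1}$ maps $\mathcal C_t$ into $\mathcal C_{t+1}$;*
3. *$p|_\pi-1\in\mathcal C_t$ for every bad $\pi$ of length $t$.*

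*Proof:* See subsection D of the Appendix.

Thus the zeros of $p$, once found, supply short proofs that all other branches of the search are useless. We build a system in which these proofs are descendants of the zeros and make the other branches redundant.

**Theorem 4.** *Suppose an output-polynomial algorithm computes $\mathbf S$, in arbitrary dimension, for all systems satisfying Assumptions 1 and 2. Then rotations of $\mathbb Z^k$ can be recognized in polynomial time. It suffices that the algorithm works when $P=I$, $\|\phi^{[i]}\|_2\le\frac12$, $\mathbf D$ is a segment, and $\mathbf S_0$ is a cube cut by one halfspace.*

*Proof:* The construction below takes polynomial time for every $G$. We analyze it when $G=U^\intercal U$ with $U$ unimodular.

*Constants.* The generators of the cones, their restrictions, and the polynomials $p|_\pi-1$ have integer coefficients of polynomial bit length. By Carathéodory's theorem and Cramer's rule, we can compute an integer $\Lambda\ge1$ of polynomial bit length with the following property. The memberships in item 2, applied to generators, and in item 3 hold with coefficients summing to at most $\Lambda$. Put $\theta_t=4\Lambda^{t+1}$.

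*Coordinates.* The space $\mathbb R^n$ has one block $(q,\omega)$ for each $t\in\mathbb I_0^m$. Here $q$ holds the coefficients of a multilinear polynomial of degree at most five in $y_{t+1},\dots,y_m$. The part $\omega$ is indexed by the multilinear monomials of degree at most five in $y_1,\dots,y_t$. Write $\langle q,\omega\rangle_t$ for the vector equal to $4^{m+1-t}(q,\omega)$ in block $t$ and zero elsewhere.

Let $\omega(\pi)$ be the vector of values of these monomials at $\pi$, multiplied by $4^{-m-2}(m+1)^{-5}$. Then

$$\|\langle0,\omega(\pi)\rangle_t\|_1\le\tfrac14. \tag{6}$$

In block $m$, the part $q$ is a single coordinate. Let $e$ be its unit vector, and let $\mathbf D=\operatorname{conv}\{0,e/4\}$. Then $h_{\mathbf D}(\langle q,\omega\rangle_t)$ equals $0$ for $t<m$ and $\max(q,0)$ for $t=m$.

*Dynamics.* The vertices of $\Phi$ are of two kinds. For $\alpha\in\{0,1\}$, the matrix $\phi_\alpha^\intercal$ annihilates block $m$. On the other blocks it substitutes $y_{t+1}=\alpha$ and copies monomial values:

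$$\phi_\alpha^\intercal\langle q,\omega(\pi)\rangle_t=\langle q|_{y_{t+1}=\alpha},\ \omega(\pi\alpha)\rangle_{t+1}.$$

Its entries are $0$ or $\frac14$, with at most two nonzero entries in each row and column. For each pair $(t,j)$, the matrix $\phi_{t,j}^\intercal$ reads only the part $\omega$ of block $m$, and

$$\phi_{t,j}^\intercal\langle q,\omega(\xi)\rangle_m=\epsilon\,\langle-\theta_ts_{t,j}(\xi;\cdot),\ 0\rangle_t\qquad\forall\xi\in\{0,1\}^m.$$

This is a linear map because the coefficients of $s_{t,j}(\xi;\cdot)$ are linear in $\omega(\xi)$. Choose $\epsilon>0$, of polynomial bit length, so that the moduli of the entries of each $\phi_{t,j}$ sum to at most $\frac12$.

Every vertex now has induced $1$-, $2$- and $\infty$-norms at most $\frac12$. So the cube $\mathbf B=[-1,1]^n$ is RPI, and $\mathbf D_\infty^{\rm co}\subseteq\frac12\mathbf B$.

*Constraints.* For a word $\pi$ of length $t$ and for $\xi\in Z$, define

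$$a_\pi=\langle1-p|_\pi,\ \omega(\pi)\rangle_t,\qquad r_\pi=(a_\pi,\,1+\epsilon),\qquad c_{t,j,\xi}=\big(\langle-\theta_ts_{t,j}(\xi;\cdot),0\rangle_t,\ 1\big).$$

Let $\mathbf S_0=\mathbf B\cap\{r_\varnothing\ge0\}$, where $\varnothing$ is the empty word. Writing down the system does not require knowledge of $Z$.

*The MARPI set is small.* Let $\mathcal R$ consist of the rows of $\mathbf B$, the rows $r_\pi$ with $\pi$ good, and the rows $\epsilon c_{t,j,\xi}$.

For $|\pi|<m$, the children of $r_\pi$ are $r_{\pi0}$, $r_{\pi1}$ and the trivial row $(0,1+\epsilon)$. For $\xi\in Z$, we have $h_{\mathbf D}(a_\xi)=1$, so the children of $r_\xi$ are $(0,\epsilon)$ and the rows $\epsilon c_{t,j,\xi}$. Hence $\mathcal R$, suitably ordered, is a derivation.

We check that the children not listed in $\mathcal R$ are implied by it. For the rows of $\mathbf B$, this holds because $\mathbf B$ is RPI. For bad $\pi$ of length $t$, item 3 and (6) give

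$$a_\pi^\intercal x\le\Lambda/\theta_t+\tfrac14\le\tfrac12\qquad\forall x\in[\mathcal R]. \tag{7}$$

By item 1, $h_{\mathbf D}$ vanishes on the normal of $c_{t,j,\xi}$, so its children keep the bound $1$. By item 2 and $\theta_{t+1}=\Lambda\theta_t$, their normals are zero or are nonnegative combinations of normals of the rows $c_{t+1,j',\xi'}$, with total weight at most one. These children are therefore implied too.

Lemma 1(a) gives $\mathbf S=[\mathcal R]$. Since $|Z|=2k+1$, the number $M$ is polynomial in the bit length of $G$.

*Assumption 2 holds.* The support function $h$ of $\mathbf D_\infty^{\rm co}$ satisfies

$$h(a)=h_{\mathbf D}(a)+\max_ih(\phi^{[i]\intercal}a).$$

By downward induction on $t$, it vanishes at $\langle-s,0\rangle_t$ for every nonnegative function $s$. Hence $h(a_\xi)=1$ for $\xi\in Z$. For bad $\pi$ of length $m$, we have $h_{\mathbf D}(a_\pi)=0$, and (6) gives $\|\phi^{[i]\intercal}a_\pi\|_1\le\frac18$, so $h(a_\pi)\le\frac1{16}$. For shorter words, $h(a_\pi)=\max\{h(a_{\pi0}),h(a_{\pi1})\}$. Thus

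$$h(a_\pi)=1\qquad\text{for every good }\pi. \tag{8}$$

In particular, $r_\varnothing\ge\epsilon$ on $\mathbf D_\infty^{\rm co}\subseteq\frac12\mathbf B$, which is Assumption 2.

*Recovering the lattice basis.* Since $\mathbf D_\infty^{\rm co}\subseteq\mathbf S$, (7) and (8) show that $\pi$ is good iff $h_{\mathbf S}(a_\pi)\ge1$. Given $\mathbf S$, extending good words bit by bit finds $Z$ with $O(km)$ LPs. This yields the vectors $\pm U^{-1}e_i$.

For arbitrary $G$, run the whole procedure up to the polynomial time bound that is valid for rotations of $\mathbb Z^k$. Accept iff it produces an integer $k\times k$ matrix $W$ with $W^\intercal GW=I$. Such a matrix satisfies $\det(W)^2\det G=1$ and is therefore unimodular, so the answer is always correct. ∎

**Remark 3.** A hardness result of this kind needs an assumption at least as strong as $\mathrm P\ne\mathrm{UP}$, where UP is the class of NP problems with unique witnesses. Indeed, the normalized and sorted facet list is unique, and Lemma 1 allows it to be verified in polynomial time. If $\mathrm P=\mathrm{UP}$, it could also be found in output-polynomial time.

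## VII. Example

We show that iteration (2) is not output-polynomial on a family covered by both Corollary 1 and Theorem 3. Let $n=5$, $\mathbf D=\{0\}$ and $k\ge1$. Put $\alpha=1-8^{-k}$, $\beta=1-\frac1{8k}$, and

$$H_0=\begin{bmatrix}1&\frac12&\frac14\\0&\frac12&\frac12\\0&0&\frac14\end{bmatrix},\qquad H_1=\begin{bmatrix}\frac14&0&0\\\frac12&\frac12&0\\\frac14&\frac12&1\end{bmatrix},\qquad J=\begin{bmatrix}1&0\\1&1\end{bmatrix}.$$

The curve $v(\tau)=((1-\tau)^2,\,2\tau(1-\tau),\,\tau^2)$ satisfies $H_iv(\tau)=v((\tau+i)/2)$. The six matrices $\phi^{[i]\intercal}$ send $(a',a'')\in\mathbb R^3\times\mathbb R^2$ to

$$(\alpha H_0a',0),\qquad(\alpha H_1a',0),\qquad(0,\beta Ja''),\qquad\Big(\frac{a''_2}{2k}e_l,\,0\Big),\quad l\in\mathbb I_1^3.$$

Let $\mathbf S_0$ be the box with normals $\pm e_1,\pm\frac12e_2,\pm\frac12e_3,\pm e_4,\pm e_5$ and all bounds equal to $1$. Every generated row has bound $1$, so facets correspond to vertices of the convex hull of the normals.

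In coordinates where $v(\tau)$ becomes $(1,\tau,\tau^2)$, the six matrices are simultaneously triangular, with diagonal entries in $[0,\max(\alpha,\beta)]$. A diagonal scaling then gives a matrix $P$ with $O(k)$ bits. Both assumptions hold, and $\sigma=O(k)$.

**Proposition 1.** *For this system, $M\le48k+8$, whereas $\hat{\mathbf S}_{(k)}$ has at least $2^k$ facets.*

*Proof:* Every generated normal lies in one of the two blocks. Those in the second block are $\pm\beta^j(1,j)$ and $\pm\beta^j(0,1)$.

Since $\beta^{4k}\ge\frac12$, the number $c=\max_jj\beta^j/(2k)$ is at least $1$. The matrices $H_0,H_1$ are column-stochastic, so all normals in the first block have $1$-norm at most $c$. They lie in the convex hull of the six generated normals $\pm ce_l$.

For $j\ge24k$, the vector $\beta^j(1,j)$ is a nonnegative combination of $\beta^{4k}(1,4k)$ and $(-1,0)$. Its total weight is at most $3j\beta^j/(4k)\le6s\exp(-s)<1$, where $s=j/(8k)\ge3$. So the second block contributes at most $48k+2$ vertices.

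Up to depth $k$, each normal in the first block either has $1$-norm at most $\frac12$ or equals $\pm\alpha^jv(\tau)$, with $j\le k$ and $\tau\in2^{-k}\mathbb Z\cap[0,1)$. All $2^k$ such values of $\tau$ occur. Fix one, and set

$$x=\big(1-\tau^2,\ 1+\tau(1-\tau),\ 1-(1-\tau)^2\big).$$

Then $v(\tau')^\intercal x=1-(\tau-\tau')^2$ and $\|x\|_\infty\le\frac54$. At $(x,0)$, the normals $\alpha^jv(\tau)$ take values at least $\alpha^k>1-4^{-k}$. All other normals take values at most $\max(\frac58,1-4^{-k})=1-4^{-k}$. Each $\tau$ therefore contributes a distinct vertex. ∎

For $k=30$, every method that forms the sets (2) must store more than $10^9$ halfspaces, even with complete redundancy removal. Algorithm 1 appends at most $1448$.

## VIII. Conclusion

For quadratically stable polytopic systems with a strictly admissible minimal RPI set, the MARPI set can be computed in output-polynomial time when a polytopic or Lyapunov-ellipsoidal seed is given, or when the dimension is fixed. Either kind of uncertainty alone admits such an algorithm in all dimensions. With both kinds and no seed, such an algorithm would recognize rotations of the integer lattice in polynomial time.

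Algorithm 1 uses only linear and quadratic programs. The polynomial in Theorem 3 has a large degree, and lowering it remains open. The case in which the minimal RPI set touches the constraints is not covered here.

## Appendix

### A. Proof of Lemma 1

(a) The roots are nonnegative on $\mathbf S$. Since $\mathbf S$ is RPI, so are the children of any row that is nonnegative on $\mathbf S$. Together with $\mathcal R\subseteq\mathcal R^+$, this gives the inclusions.

If $[\mathcal R]\subseteq[\mathcal R^+]$, then $[\mathcal R]$ is admissible and RPI by (4), so it equals $\mathbf S$. The converse follows from $\mathbf S=\mathbf S_0\cap\operatorname{Pre}(\mathbf S)$.

(b) Let $\mathcal F$ contain one row for each facet. By (4), $[\mathcal F^+]=\mathbf S$. Every finite description of a full-dimensional polytope contains each facet row up to a positive factor. So each member of $\mathcal F$ is a positive multiple of a root or of a child of a member of $\mathcal F$.

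For $r=(a,b)$ with $a\ne0$, put

$$\kappa(r)\triangleq\frac{\min_{x\in\mathbf D_\infty^{\rm co}}r(x)}{\|a\|_{P^{-1}}}.$$

This number is unchanged by positive scaling of $r$. It is positive on $\mathcal F$, because $\mathbf D_\infty^{\rm co}\subset\operatorname{int}\mathbf S$. Passing to a child does not decrease the numerator, since $\mathbf D_\infty^{\rm co}$ is RPI, and it multiplies the denominator by at most $\lambda$. Thus a facet row that is a child of another has strictly larger $\kappa$.

Taking children commutes with positive scaling. Ordering $\mathcal F$ by increasing $\kappa$ and rescaling therefore gives a derivation. Its rows have depth at most $M-1$. ∎

### B. Proof of Lemma 2

Since $x_0\in\mathbf S$ and $\mathbf S$ is RPI, we have $X_t\subseteq\mathbf S$, and every $q\in Q_t$ is nonnegative on $\mathbf S$. We use the standard bound that $H$ affine functions on $\mathbb R^l$ have at most $\sum_{j\le l}2^j\binom Hj\le(2H+1)^l$ sign vectors.

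Let $r_1,\dots,r_M$ be the derivation of Lemma 1(b). Classify the states $x\in X_t$ by the signs of $r_j(x)$ and $r_j(x)-2^u$, for $u\in\mathbb I_{-E}^E$. There are at most $C$ classes. By the choice of $E$, two states in one class satisfy $r_j(x)\le2r_j(x')$ for all $j$, in both orders. By Farkas' lemma, each $q+\delta$ is a nonnegative combination of $r_1,\dots,r_M$ and $1$. Hence the two states are $2$-close.

The polytope $\mathbf S$ has at most $N^n$ vertices $v$. Regard rows as points of $\mathbb R^{n+1}$, and classify $q\in Q_t$ by the signs of $q(v)$ and $q(v)-2^u$. Again there are at most $C$ classes. Two rows in one class are within a factor of two at every vertex, hence on all of $\mathbf S$. So they are $2$-close. ∎

### C. Proof of Lemma 3

Let $Q$ be the given net. Call two states *similar* if their values of $q+\delta$ are within a factor of two for every $q\in Q$. Greedily choose a maximal set of pairwise dissimilar centres in $Y$. No two centres are $2$-close. Report an overflow if there are more than $C$ of them.

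Otherwise, group the members of $Y$ by assigning each to a similar centre. Let $y,y'$ be in one group, let $q\in Q_t$, and let $q'\in Q$ be $4$-close to $q$. Then

$$q(y)+\delta\le4(q'(y)+\delta)\le16(q'(y')+\delta)\le64(q(y')+\delta). \tag{9}$$

Lift each $y$ in the group to $(y,1)\in\mathbb R^{n+1}$, on which $q+\delta$ acts linearly. Among the lifted vectors, choose by enumeration a basis $(y_j,1)$ of their span with maximal volume. By Cramer's rule, all the lifted vectors have coordinates in $[-1,1]$ in this basis.

Round these coordinates down to multiples of $\eta=1/(256(n+1)N)$, and keep one state for each rounded vector. At most $(2/\eta+1)^{n+1}$ states per group remain. If $y$ and $y'$ have the same rounding, then (9) gives

$$|q(y)-q(y')|\le\eta\sum_j(q(y_j)+\delta)\le\frac{q(y')+\delta}{4N}\qquad\forall q\in Q_t.$$

The same holds with $y$ and $y'$ exchanged, so they are $(1+\frac1{4N})$-close.

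For rows, use the coefficient vector of $q+\delta$ in $\mathbb R^{n+1}$ as the lift, and exchange the roles of states and rows throughout. ∎

### D. Proof of Lemma 4

A *literal* is $y_i$ or $1-y_i$. We use two elementary facts about nonnegative functions of bits. An affine one is a nonnegative combination of $1$ and literals. One that depends on at most five bits is a nonnegative combination of products of at most five literals.

*Step 1: an identity.* Put $g(z)=z^\intercal Gz$ and $\gamma=\lceil\operatorname{tr}G^{-1}\rceil$. Each form $\gamma g(z)-z_i^2$ is positive semidefinite. Symmetric Gaussian elimination gives, in polynomial time,

$$\gamma g(z)=z_i^2+\sum_j\beta_{ij}\,\ell_{ij}(z)^2, \tag{10}$$

with rational $\beta_{ij}\ge0$ and integer linear forms $\ell_{ij}$. In particular, $g(z)\le1$ implies $|z_i|\le\gamma$. The polynomial $p_0=g(g-1)$ takes nonnegative integer values on $\mathbb Z^k$.

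Suppose that $G=U^\intercal U$ with $U$ unimodular, and let $\mathcal N=\{\pm U^{-1}e_i\mid i\in\mathbb I_1^k\}$. The integer zeros of $p_0$ are exactly $\mathcal N\cup\{0\}$. For $\nu\in\mathcal N$, put

$$I_\nu(z)=\tfrac12(\nu^\intercal Gz)(\nu^\intercal Gz+1).$$

Pairing $\nu$ with $-\nu$ shows that $\sum_\nu I_\nu(z)=g(z)$ and $\sum_\nu I_\nu(z)\,\nu^\intercal Gz=g(z)$. Since $g(z-\nu)=g(z)+1-2\nu^\intercal Gz$, we obtain $p_0(z)=\sum_\nu I_\nu(z)\,g(z-\nu)$. Therefore

$$\gamma^2p_0(z)-1=\gamma\sum_{\nu\in\mathcal N}I_\nu(z)\big(\gamma g(z-\nu)-1\big)+\big(\gamma g(z)-1\big). \tag{11}$$

*Step 2: the polynomial $p$.* Let $2^b$ be the least power of two exceeding $\gamma$. Encode each $z_i+2^b$ by $b+1$ bits, most significant first. This defines an injective affine map $z(w)$ on $\{0,1\}^{m_0}$, where $m_0=k(b+1)$.

Let $\mathcal L$ be the list of polynomials $\ell(w';w)$ consisting of

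$$z(w')^\intercal Gz(w)\qquad\text{and}\qquad\pm\ell_{ij}\big(z(w)-z(w')\big).$$

Each has integer coefficients and is affine in each of $w'$ and $w$. Expanding the coefficients in binary gives $\ell=\sum_{u=0}^{\bar u}2^u\ell_u$, where $\bar u$ is polynomially bounded and $\ell_u$ has coefficients in $\{0,\pm1\}$. Thus $|\ell_u|\le\Delta\triangleq(m_0+1)^2$.

Let $y=(w,w^{\bar u},\dots,w^1,w^0)$ consist of $\bar u+2$ blocks of $m_0$ bits, in this order. Let $w'$ denote the first block of $\xi$. Define $z(y)=z(w)$ and

$$\tilde\ell(\xi;y)=\sum_u2^u\ell_u(w';w^u),\qquad p(y)=\gamma^2p_0(z(w))+\Theta\sum_u\|w^u-w\|_2^2.$$

The integer $\Theta\ge1$ is fixed in Step 4. All polynomials are made multilinear using $y_i^2=y_i$ and $\xi_i^2=\xi_i$. The zeros of $p$ are the words whose blocks all encode the same element of $\mathcal N\cup\{0\}$, which proves the claim about $Z$.

*Step 3: the generators.* For $t<m$, let $u(t)$ be the superscript of the block containing $y_{t+1}$, with $u(t)=\bar u$ in the first block. Put $u(m)=0$.

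Regard $\tilde\ell$ as a sum of terms of the form $\pm2^u\times$ monomial. Let $R_t$ be the sum of the terms that contain one of $y_{t+1},\dots,y_m$ or have $u<u(t)$. Then $R_t$ does not involve $y_1,\dots,y_t$, and $|R_t|<2\Delta\,2^{u(t)}$. Once $\xi$ and $y_1,\dots,y_t$ are fixed, $\tilde\ell$ takes the form

$$f=2^{u(t)}v+R_t,\qquad v\in\mathbb Z. \tag{12}$$

Fixing $y_{t+1}$ in any function (12) gives a function of the same form at level $t+1$.

The *atoms* at level $t$ are:

- the products of at most two literals in $y_{t+1},\dots,y_m$, including $1$;
- the polynomials $f(f+1)$, with $f$ as in (12), $\ell\in\mathcal L$ and $|v|<2\Delta$.

Let the $s_{t,j}$ be all products of two atoms, together with all products of at most five literals in $y_{t+1},\dots,y_m$. There are polynomially many, and they have the stated degrees. They are nonnegative because $f$ is integer-valued. This proves item 1.

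If $|v|\ge2\Delta$, then either $f\ge1$ on the whole cube or $f\le-1$ on the whole cube. For fixed $\xi$, the function $f(f+1)$ is then a product of two nonnegative affine functions. Thus $f(f+1)$ is a nonnegative combination of atoms for *every* integer $v$. Fixing $y_{t+1}$ in an atom therefore gives a nonnegative combination of atoms at level $t+1$ with the same $\xi$. This proves item 2.

*Step 4: bad words.* By item 2, it suffices to prove item 3 for a bad word $\pi$ whose proper prefixes are good. Let $t=|\pi|$.

If $t>m_0$, the first block encodes a zero of $p_0$, and the last bit of $\pi$ disagrees with the corresponding bit of that block. Then $p|_\pi-1$ is affine and nonnegative, so it lies in $\mathcal C_t$.

Now let $t\le m_0$. For each $\nu\in\mathcal N\cup\{0\}$, let $i=i(\nu)$ be the coordinate containing the first bit at which $\pi$ differs from the code of $\nu$. Since significant bits come first, $z_i-\nu_i$ is at least $1$ on all completions of $\pi$, or at most $-1$ on all of them. So the restriction of $(z_i-\nu_i)^2-1$ is a product of two nonnegative affine functions, hence a nonnegative combination of atoms.

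Using (10), substitute into (11) the expressions

$$\gamma g(z-\nu)-1=\big[(z_i-\nu_i)^2-1\big]+\sum_j\beta_{ij}\,\ell_{ij}(z-\nu)^2,\qquad i=i(\nu).$$

Write each square in the last sum as $\ell^2=\frac12\ell(\ell+1)+\frac12(-\ell)(-\ell+1)$. In these squares and in $I_\nu$, replace $\ell\in\mathcal L$ by $\tilde\ell(\xi;\cdot)$, where $\xi\in Z$ encodes $\nu$. The result is a polynomial $\tilde p(y)$ of degree at most four. By Step 3, $\tilde p|_\pi\in\mathcal C_t$.

Replacing every block $w^u$ by $w$ turns $\tilde p$ back into $\gamma^2p_0-1$. Carry out this replacement in each monomial, one variable at a time. This expresses $\gamma^2p_0-1-\tilde p$ as a sum of terms $c\,(w_l-w_l^u)\chi$, where $\chi$ is a monomial of degree at most three. The coefficients satisfy $\sum|c|\le4\|\tilde p\|_1$, where $\|\tilde p\|_1$ is the sum of the moduli of the coefficients of $\tilde p$. Each expression

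$$c\,(w_l-w_l^u)\chi+|c|\,(w_l-w_l^u)^2$$

is a nonnegative function of at most five bits. If $\Theta\ge4\|\tilde p\|_1$, then $p-1-\tilde p$ is therefore a nonnegative combination of products of at most five literals. Restricting to $\pi$ gives $p|_\pi-1\in\mathcal C_t$.

Finally, $|\mathcal N|=2k$, $|\nu_i|\le\gamma$, and the entries of $\xi$ are bits. So $\|\tilde p\|_1$ has an upper bound of polynomial bit length that depends only on $G$ and the decompositions (10). A suitable $\Theta$ can thus be computed without knowing $U$ or $\pi$. ∎
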